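# The Metric Realization from Its Nerve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory offered for the UMAP algorithm rests on Spivak's metric realization of simplicial fuzzy sets. Wegmann recently repaired the construction of this functor and described it explicitly, together with its right adjoint and the associated Yoneda embedding. We give a short, self-contained proof of these results. The singular nerve consists of the sublevel sets of the Lipschitz norm, and its left adjoint can be read off from this observation. The existence of the Kan extension and its explicit description then follow together, without a cocompleteness theorem or a colimit formula. The same proof covers the finite variant of McInnes, Healy and Melville.

## 1 Introduction

McInnes, Healy and Melville [7] motivate their dimensionality reduction algorithm UMAP by an adjunction between simplicial fuzzy sets and finite extended pseudo-metric spaces. It is modelled on the metric realization from a draft by Spivak [8]. In 2026, Wegmann [9] corrected both constructions. His main result [9, Section 4.3] describes the functors in terms of simplicial sets whose elements carry a norm. The realization is glued from one metric simplex for each element, scaled by the norm of that element. The singular nerve consists of the Lipschitz maps out of the standard simplices, normed by their best Lipschitz constants. The representable objects are the standard simplicial sets with constant norms.

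Wegmann first constructs the realization as a Kan extension, in which every element contributes simplices of infinitely many sizes, and afterwards removes the redundant simplices. We start from the nerve. Once it is written in terms of the Lipschitz norm, the triangle inequality shows that the small gluing is its left adjoint, and a left adjoint of the nerve is automatically the Kan extension. The large gluing is never formed.

Section 2 contains the one categorical lemma we need. In Section 3, we prove Barr's equivalence between the two descriptions of valued sets, since both of its functors occur in the statement of the result. In Section 4, we prove the main result, Theorem 4.7, and deduce its fuzzy and finite variants. Section 5 compares the proof with the original one.

### 1.1 Relation to Earlier Work

The results are known, and our contribution is the route to them. We draw on the following sources.

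1. The statements, the $\ell_1$ simplices and the idea of norming singular simplices by their Lipschitz constants are due to Wegmann [9], whose notation we largely keep. The Lipschitz description of the nerve is one of his final computations, whereas it is our first step.

2. Theorem 3.3 is due to Barr [1]. Its proof adapts the gluing argument presented by Jardine [4, Lemma 11 and Theorem 12] to the inverse functor used in [9].

3. Spivak [8] proves that extended pseudo-metric spaces form a cocomplete category and defines the realization as a colimit. Barth et al. [2] develop this approach further. Our account of these two texts is second-hand and relies mainly on [9]. The distance in Definition 4.5 is an instance of the quotient metric used by Spivak.

4. For discrete simplices, Jardine [5, Proposition 7] identifies the realization with a shortest-path metric, also starting from cocompleteness. The triangle inequality argument in our Proposition 4.6 is the usual one for path metrics; compare [5, Lemmas 3 and 10]. For discrete simplices, our description of the nerve is the familiar Vietoris–Rips filtration by diameter; see [4, Example 10] and [3, Section 3].

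## 2 Categorical Background

We assume only the Yoneda lemma and the elementary properties of adjunctions and equivalences [6, Chapters III and IV]. For a small category $\mathcal A$, we write $y(c)=\mathrm{Hom}_{\mathcal A}(-,c)$ and identify the elements of $X(c)$, for a presheaf $X$, with the morphisms $y(c)\to X$.

A **left Kan extension** of $T:\mathcal A\to\mathcal E$ along $K:\mathcal A\to\mathcal U$ is a functor $L:\mathcal U\to\mathcal E$ with bijections $\mathrm{Nat}(L,H)\cong\mathrm{Nat}(T,HK)$ that are natural in $H:\mathcal U\to\mathcal E$. It is unique up to natural isomorphism. The following lemma is a form of the standard fact that left adjoints preserve left Kan extensions [6, Chapter X]. It requires no colimits in $\mathcal E$.

**Lemma 2.1.** Let $\mathcal A$ be small, let $\mathcal E$ be locally small and let $T:\mathcal A\to\mathcal E$ be a functor. Let $\mathcal U$ be a full subcategory of $\mathit{Set}^{\mathcal A^{op}}$ that contains all presheaves $y(c)$ and all presheaves
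$$\mathit{Sing}(E):=\mathrm{Hom}_{\mathcal E}(T(-),E).$$
Then any left adjoint $L$ of $\mathit{Sing}:\mathcal E\to\mathcal U$ is a left Kan extension of $T$ along $y:\mathcal A\to\mathcal U$.

**Proof.** By adjunction, natural transformations $L\Rightarrow H$ correspond to natural transformations $\mathit{Id}_{\mathcal U}\Rightarrow\mathit{Sing}\circ H$. These are the families
$$\theta_{c,X}:\mathrm{Hom}_{\mathcal U}(yc,X)\to\mathrm{Hom}_{\mathcal E}(Tc,HX)$$
that are natural in $X$ and $c$. By the Yoneda lemma, naturality in $X$ means that $\theta_{c,X}(x)=H(x)\circ\tau_c$ for a unique $\tau_c:Tc\to Hyc$. Naturality in $c$ then reads
$$H(x)\circ Hy(u)\circ\tau_{c'}=H(x)\circ\tau_c\circ T(u)\qquad\text{for all }u:c'\to c,\ x:yc\to X.$$
This holds for all $x$ if and only if it holds for $x=\mathit{id}$, that is, if and only if $\tau:T\Rightarrow Hy$ is natural. Each step commutes with postcomposition by a transformation $H\Rightarrow H'$. $\square$

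## 3 Valued Sets

Let $\mathcal L$ be a locale, that is, a complete lattice in which finite meets distribute over arbitrary joins. We assume that $\mathcal L$ is **totally connected**, which means that $P:=\mathcal L\setminus\{\bot\}$ is closed under binary meets. The two examples we need are $([0,1],\le)$, which leads to fuzzy sets, and $([0,\infty],\ge)$, which leads to normed sets.

### 3.1 Classical Valued Sets and Sheaves

**Definition 3.1.**

1. A **classical valued set** is a set $S$ with a map $\mu:S\to P$. A morphism is a map $f$ with $\mu(f(s))\ge\mu(s)$ for all $s$. These form the category $\mathit{CVal}(\mathcal L)$.

2. A **valued set** is a presheaf $X$ on $P$ with injective restriction maps $x\mapsto x|_b$ that satisfies the following gluing condition. For every nonempty family $x_i\in X(a_i)$ with $x_i|_{a_i\wedge a_j}=x_j|_{a_i\wedge a_j}$ for all $i,j$, there is an element of $X(\bigvee_i a_i)$ that restricts to every $x_i$. Valued sets and natural transformations form the category $\mathit{Val}(\mathcal L)$.

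The glued element is unique by injectivity. The gluing condition is thus the sheaf condition on $\mathcal L$, with the value at $\bot$ omitted. Nothing is lost by this omission, since that value is always a singleton.

**Definition 3.2.** For a classical valued set $S$, let $M(S)$ be the presheaf
$$M(S)(a)=\{s\in S\mid\mu(s)\ge a\},$$
with inclusions as restriction maps. On morphisms, $M$ acts by restriction.

For a valued set $X$, an **extension** of $x\in X(a)$ is an element $z\in X(b)$ with $b\ge a$ and $z|_a=x$. We call $x$ **maximal** if it has no extension with $b>a$, and we write $X^{=a}$ for the set of maximal elements of $X(a)$. Let $C(X)$ be the classical valued set $\coprod_{a\in P}X^{=a}$, with value $a$ on $X^{=a}$.

**Theorem 3.3 (Barr).** The functor $M:\mathit{CVal}(\mathcal L)\to\mathit{Val}(\mathcal L)$ is an equivalence. Every element $x$ of a valued set has a unique maximal extension ${\uparrow}x$, and $C$ becomes an inverse equivalence by setting $C(\alpha)(x)={\uparrow}\alpha_a(x)$ for $\alpha:X\Rightarrow X'$ and $x\in X^{=a}$.

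**Proof.** *$M(S)$ is a valued set.* In a compatible family $s_i\in M(S)(a_i)$, all $s_i$ are the same element $s$. From $\mu(s)\ge a_i$ for all $i$, we get $s\in M(S)(\bigvee_i a_i)$.

*$M$ is fully faithful.* Given $\alpha:M(S)\Rightarrow M(S')$, the only candidate for a preimage is $f(s)=\alpha_{\mu(s)}(s)$. It satisfies $\mu(f(s))\ge\mu(s)$, and naturality gives $\alpha_a(s)=f(s)$ for all $a\le\mu(s)$. Hence $\alpha=M(f)$.

*$M$ is essentially surjective.* Let $x\in X(a)$. Two extensions $z\in X(b)$ and $z'\in X(b')$ of $x$ agree on $b\wedge b'$, because they agree after the injective restriction to $a$. So the extensions of $x$, which include $x$ itself, glue to an element ${\uparrow}x$ that extends them all. This is the unique maximal extension of $x$. Consequently, restriction is a bijection
$$MC(X)(a)=\coprod_{b\ge a}X^{=b}\longrightarrow X(a)$$
with inverse ${\uparrow}$. These bijections commute with restrictions and form an isomorphism $\epsilon_X:MC(X)\cong X$.

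Thus $M$ is an equivalence, with inverse $C$ determined on morphisms by $MC(\alpha)=\epsilon_{X'}^{-1}\circ\alpha\circ\epsilon_X$. Evaluating at $x\in X^{=a}$ gives the stated formula. $\square$

The functors $M$ and $C$ are those of [9, Section 3.2].

### 3.2 Simplicial Valued Sets

**Definition 3.4.** The category $\mathit{USVal}(\mathcal L)$ of **uncurried simplicial valued sets** is the full subcategory of presheaves $X$ on $\Delta\times P$ for which every $X([n],-)$ is a valued set.

Such a presheaf is the same thing as a simplicial object in $\mathit{Val}(\mathcal L)$. Applying $M$ and $C$ in each degree therefore gives mutually inverse equivalences
$$\mathit{SM}:\mathit{CVal}(\mathcal L)^{\Delta^{op}}\rightleftarrows\mathit{USVal}(\mathcal L):\mathit{SC}.$$

For $\mathcal L=([0,1],\le)$, we denote these categories by $\mathit{CFuz}^{\Delta^{op}}$ and $\mathit{USFuz}$. For $\mathcal L=([0,\infty],\ge)$, we denote them by $\mathit{CNSet}^{\Delta^{op}}$ and $\mathit{USNSet}$, and we write $\|s\|$ for $\mu(s)$.

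From now on, inequalities between numbers have their usual meaning. An object $S$ of $\mathit{CNSet}^{\Delta^{op}}$ is then a simplicial set with norms $\|s\|\in[0,\infty)$ satisfying $\|S(f)s\|\le\|s\|$. Morphisms are simplicial maps that do not increase norms. The objects of $\mathit{USNSet}$ are presheaves on
$$\mathcal A:=\Delta\times([0,\infty),\ge).$$
The morphisms $([m],b)\to([n],a)$ of $\mathcal A$ are the monotone maps $f:[m]\to[n]$ if $b\ge a$, and there are none otherwise. We have
$$\mathit{SM}(S)([n],a)=\{s\in S_n\mid\|s\|\le a\},\tag{1}$$
and $f$ acts on these sets by $S(f)$.

## 4 Extended Pseudo-Metric Spaces and Their Nerves

### 4.1 Metric Simplices

An **extended pseudo-metric space** is a set $E$ with a symmetric map $d:E\times E\to[0,\infty]$ that vanishes on the diagonal and satisfies the triangle inequality. A map is **non-expansive** if it does not increase distances. These spaces and maps form the category $\mathit{EPMet}$.

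We treat the ordinary and the finite realization together by leaving the shape of the simplices open.

**Definition 4.1.** A **simplex model** is a functor $\Delta\to\mathit{EPMet}$, written $[n]\mapsto(D^n,\rho)$ and $f\mapsto f_*$, in which all distances are finite. For $a\in[0,\infty)$, we put $D^{n,a}=(D^n,a\rho)$. This defines a functor
$$T:\mathcal A\to\mathit{EPMet},\qquad T([n],a)=D^{n,a},\qquad T(f)=f_*.$$

**Example 4.2.**

1. The **$\ell_1$ model** is $D^n=\{x\in\mathbb R_{\ge0}^{n+1}\mid\sum_i x_i=1\}$, with $\rho(x,x')=\sum_i|x_i-x_i'|$ and $(f_*x)_j=\sum_{f(i)=j}x_i$. The maps $f_*$ are non-expansive, since
$$\sum_j\Big|\sum_{f(i)=j}(x_i-x_i')\Big|\le\sum_i|x_i-x_i'|.$$
Here $D^{n,a}$ is the metric simplex $\Delta^{n,a}$ and $T$ is the functor of [9, Section 4.2].

2. The **discrete model** is $D^n=[n]$, with distance $1$ between distinct points and $f_*=f$.

We fix a simplex model. The next two subsections define three functors $N$, $Y$ and $R$ by explicit formulas.

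### 4.2 The Classical Nerve and Yoneda Embedding

For any map $\sigma:D^n\to E$ into an extended pseudo-metric space, let
$$\|\sigma\|=\inf\{a\in[0,\infty)\mid d(\sigma x,\sigma x')\le a\rho(x,x')\text{ for all }x,x'\}$$
be its **best Lipschitz constant**, where $\inf\emptyset=\infty$. The set on the right is upward closed, and it is closed in $[0,\infty)$ because $\rho$ is finite. Hence, for every $a\in[0,\infty)$,
$$\sigma:D^{n,a}\to E\text{ is non-expansive}\iff\|\sigma\|\le a.\tag{2}$$

**Definition 4.3.**

1. The functor $N:\mathit{EPMet}\to\mathit{CNSet}^{\Delta^{op}}$ is given by
$$N(E)_n=\{\sigma:D^n\to E\mid\|\sigma\|<\infty\},\qquad N(E)(f)\sigma=\sigma\circ f_*,\qquad N(g)\sigma=g\circ\sigma,$$
with norm $\|\sigma\|$. It is well defined because composition with non-expansive maps does not increase the best Lipschitz constant.

2. The functor $Y:\mathcal A\to\mathit{CNSet}^{\Delta^{op}}$ sends $([n],a)$ to the simplicial set $\mathrm{Hom}_\Delta(-,[n])$ with constant norm $a$. It acts on morphisms by postcomposition.

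**Lemma 4.4.** Let $\mathit{Sing}(E)=\mathrm{Hom}_{\mathit{EPMet}}(T(-),E)$. As functors into presheaves on $\mathcal A$,
$$\mathit{Sing}=\mathit{SM}\circ N\qquad\text{and}\qquad y=\mathit{SM}\circ Y.$$

**Proof.** By (1) and (2), both $\mathit{Sing}(E)$ and $\mathit{SM}(N(E))$ send $([n],a)$ to $\{\sigma:D^n\to E\mid\|\sigma\|\le a\}$. Both $y([n],a)$ and $\mathit{SM}(Y([n],a))$ send $([m],b)$ to $\mathrm{Hom}_\Delta([m],[n])$ if $b\ge a$, and to $\emptyset$ otherwise. In each identity, morphisms act on both sides by the same pre- and postcompositions. $\square$

### 4.3 The Metric Realization

**Definition 4.5.** For $S$ in $\mathit{CNSet}^{\Delta^{op}}$, let
$$R(S)=\Big(\coprod_{n\ge0,\ s\in S_n}D^{n,\|s\|}\Big)\Big/\sim$$
be the following space. Its points are the classes $\chi_s(x)$ of pairs $(s,x)\in S_n\times D^n$ under the equivalence relation generated by
$$(S(f)s,x)\sim(s,f_*x)\qquad\text{for }f:[m]\to[n],\ s\in S_n,\ x\in D^m.$$
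A **chain** from $p$ to $q$ is a sequence $p=p_0,\dots,p_k=q$ with $k\ge0$, together with presentations $p_{i-1}=\chi_{s_i}(x_i)$ and $p_i=\chi_{s_i}(x_i')$ for $1\le i\le k$. We set
$$d(p,q)=\inf_{\text{chains}}\ \sum_{i=1}^k\|s_i\|\,\rho(x_i,x_i').$$
For a morphism $\alpha:S\to S'$, we define $R(\alpha)$ by $R(\alpha)\circ\chi_s=\chi_{\alpha(s)}$.

Chains with $k=0$, reversal and concatenation give the three axioms for $d$. The map $R(\alpha)$ is well defined because $\alpha$ is simplicial, and it is non-expansive because it does not lengthen chains. So $R$ is a functor into $\mathit{EPMet}$.

The distance $d$ is the quotient metric of [9, Section 4.1]. The definition there also admits steps between different summands, but these have infinite length and do not affect the infimum.

**Proposition 4.6.** The functor $R$ is left adjoint to $N$.

**Proof.** By the definition of $\sim$, maps of sets $g:R(S)\to E$ correspond, via $\sigma_s=g\circ\chi_s$, to families of maps $\sigma_s:D^n\to E$, indexed by $n\ge0$ and $s\in S_n$, such that
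$$\sigma_{S(f)s}=\sigma_s\circ f_*\qquad\text{for all }f\text{ and }s.\tag{3}$$
We claim that $g$ is non-expansive if and only if
$$\|\sigma_s\|\le\|s\|\qquad\text{for all }s.\tag{4}$$
If $g$ is non-expansive, chains with one step give (4). Conversely, (2) and (4) give, for every chain from $p$ to $q$,
$$d(gp,gq)\le\sum_i d(\sigma_{s_i}x_i,\sigma_{s_i}x_i')\le\sum_i\|s_i\|\,\rho(x_i,x_i'),$$
and hence $d(gp,gq)\le d(p,q)$.

Conditions (3) and (4) say precisely that $s\mapsto\sigma_s$ is a morphism $S\to N(E)$. The resulting bijection is natural, since $h\circ g\circ R(\alpha)$ corresponds to the family $h\circ\sigma_{\alpha(s)}$. $\square$

We can now prove the main result. For the $\ell_1$ model, part 1 is the existence statement of [9, Section 4.2], and part 2 comprises the three propositions of [9, Section 4.3], including the actions on morphisms.

**Theorem 4.7.** For every simplex model, the following hold.

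1. The functors $y$ and $\mathit{Sing}$ take values in $\mathit{USNSet}$. The **metric realization**
$$\mathit{MetRe}:=\mathit{Lan}_yT:\mathit{USNSet}\to\mathit{EPMet}$$
exists and is left adjoint to $\mathit{Sing}$.

2. There are natural isomorphisms
$$\mathit{CMetRe}:=\mathit{MetRe}\circ\mathit{SM}\cong R,\qquad\mathit{CSing}:=\mathit{SC}\circ\mathit{Sing}\cong N,\qquad\mathit{Cy}:=\mathit{SC}\circ y\cong Y,$$
and $\mathit{CMetRe}$ is left adjoint to $\mathit{CSing}$.

**Proof.** By Lemma 4.4, the functors $y$ and $\mathit{Sing}$ factor through $\mathit{SM}$, so they take values in $\mathit{USNSet}$. Proposition 4.6, the equivalence of Section 3.2 and Lemma 4.4 give natural bijections
$$\mathrm{Hom}(R(\mathit{SC}\,X),E)\cong\mathrm{Hom}(\mathit{SC}\,X,NE)\cong\mathrm{Hom}(X,\mathit{SM}(NE))=\mathrm{Hom}(X,\mathit{Sing}\,E).$$
Thus $R\circ\mathit{SC}$ is left adjoint to $\mathit{Sing}$, and by Lemma 2.1 it is the Kan extension $\mathit{MetRe}$. This proves part 1.

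The three composites in part 2 are now $R\circ\mathit{SC}\circ\mathit{SM}$, $\mathit{SC}\circ\mathit{SM}\circ N$ and $\mathit{SC}\circ\mathit{SM}\circ Y$. Part 2 follows from $\mathit{SC}\circ\mathit{SM}\cong\mathit{Id}$ and Proposition 4.6. $\square$

### 4.4 The Fuzzy and Finite Variants

Spivak's realization, as corrected in [9, Section 4.4], uses membership strengths in place of norms. Define
$$T_{-\log}:\Delta\times((0,1],\le)\to\mathit{EPMet},\qquad T_{-\log}([n],a)=D^{n,-\log a},\qquad T_{-\log}(f)=f_*.$$

**Corollary 4.8.** Theorem 4.7 holds for $T_{-\log}$, $\mathit{USFuz}$ and $\mathit{CFuz}^{\Delta^{op}}$, with norms and membership strengths related by $\|s\|=-\log\mu(s)$. In particular, the classical realization of $S$ is
$$\Big(\coprod_{n\ge0,\ s\in S_n}D^{n,-\log\mu(s)}\Big)\Big/\sim,$$
and the classical nerve of $E$ consists of the Lipschitz maps $\sigma:D^n\to E$ with $\mu(\sigma)=\exp(-\|\sigma\|)$.

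**Proof.** The map $-\log:((0,1],\le)\to([0,\infty),\ge)$ is an isomorphism of posets. The Yoneda embedding and all constructions in Section 3 depend only on the poset $P$. So this is Theorem 4.7 with the elements of $P$ renamed. $\square$

For the finite variant, we use the finiteness conditions of [9, Section 4.5].

**Definition 4.9.** An extended pseudo-metric space is **finite** if it has finitely many points. An object $S$ of $\mathit{CFuz}^{\Delta^{op}}$ is **finite** if every $S_n$ is finite. An object $X$ of $\mathit{USFuz}$ is **finite** if, for each $n$, the cardinalities of the sets $X([n],a)$ have a finite bound independent of $a$.

**Corollary 4.10.** For the discrete model, Corollary 4.8 remains true when all three categories are replaced by their full subcategories of finite objects. In particular, the finite metric realization exists as a left Kan extension and is left adjoint to the finite singular nerve. The classical nerve of $E$ consists of the tuples $(e_0,\dots,e_n)$ with finite pairwise distances, with membership strength $\exp(-\max_{i,j}d(e_i,e_j))$.

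**Proof.** Every finite subset of $S_n$ lies in one of the sets $M(S_n)(a)\subseteq S_n$. Hence $\mathit{SM}(S)$ is finite if and only if $S$ is. Since $X\cong\mathit{SM}(\mathit{SC}\,X)$, the functors $\mathit{SM}$ and $\mathit{SC}$ restrict to inverse equivalences between the finite objects.

The functor $Y$ has finite values. The functor $N$ preserves finiteness, because $N(E)_n\subseteq E^{n+1}$. So does $R$: if $v:[0]\to[n]$ has image $\{i\}$, then $\chi_s(i)=\chi_{S(v)s}(0)$, so $R(S)$ has at most $|S_0|$ points.

As the subcategories are full, Lemma 4.4 and Proposition 4.6 restrict to them. Lemma 2.1 requires no colimits, so the proof of Theorem 4.7 applies unchanged. Finally, the best Lipschitz constant of the map $i\mapsto e_i$ is $\max_{i,j}d(e_i,e_j)$. $\square$

## 5 Discussion

The following table records what becomes of each step in the original proof.

| Step in [9] | In this paper |
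|---|---|
| Colimit, coend and coequalizer formulas, and the adjunction via cocones (Section 2.3) | Replaced by Lemma 2.1 |
| Functor laws for $C$ and the naturality computations for the equivalence (Section 3.2) | Follow from full faithfulness of $M$ |
| Sheaf and injectivity conditions for $y$ and $\mathit{Sing}$ (Sections 3.3 and 4.2) | Automatic, as both factor through $\mathit{SM}$ |
| Cocompleteness of $\mathit{EPMet}$ (Section 4.1) | Not used; one chain metric suffices |
| The quotient over simplices of all sizes and its comparison with the smaller quotient (Sections 4.2 and 4.3) | Not used |
| Computation of the maximal elements of nerves and representables (Section 4.3) | Replaced by $\mathit{SC}\circ\mathit{SM}\cong\mathit{Id}$ |
| Stabilization of finite fuzzy sets and existence of the required infinite colimits of finite spaces (Section 4.5) | Replaced by restriction to finite objects |

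Our proof also never needs an infimum to be attained. The argument in [9] treats the join of a cover in $([0,\infty],\ge)$ as a minimum in Section 4.2, and it describes best Lipschitz constants through a pair of points that realizes them in Section 4.3. The cover of $0$ by the numbers $1/k$ has no minimum, and the map $(1-t,t)\mapsto t^2$ on the $\ell_1$ simplex $D^1$ realizes its best constant at no pair of distinct points. The conclusions drawn there are nevertheless correct, and equivalence (2) replaces both steps.

These results concern the functors only. We make no claim about whether they explain the behaviour of the UMAP algorithm.

## References

[1] M. Barr, *Fuzzy set theory and topos theory*, Canadian Mathematical Bulletin 29(4) (1986), 501–508.

[2] L. S. Barth, F. Fahimi, P. Joharinad, J. Jost, J. Keck and T. J. Mikhail, *Fuzzy simplicial sets and their application to geometric data analysis*, arXiv:2406.11154 (2024).

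[3] S. Cho, *Quantales, persistence, and magnitude homology*, arXiv:1910.02905 (2019).

[4] J. F. Jardine, *Fuzzy sets and presheaves*, Compositionality 1(3) (2019), arXiv:1904.10314.

[5] J. F. Jardine, *Metric spaces and homotopy types*, arXiv:2012.09026 (2020).

[6] S. Mac Lane, *Categories for the Working Mathematician*, second edition, Springer, 1998.

[7] L. McInnes, J. Healy and J. Melville, *UMAP: Uniform Manifold Approximation and Projection for Dimension Reduction*, arXiv:1802.03426 (2018).

[8] D. I. Spivak, *Metric realization of fuzzy simplicial sets*, unpublished draft, 2009.

[9] D. Wegmann, *The Theory behind UMAP?*, arXiv:2603.03375 (2026).
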